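# Classification with More Informative Features than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal linear discriminant analysis is well understood when the informative features are fewer than the observations. Correlation easily destroys this property. If $s$ of the $p$ features differ in mean and each is partially correlated with $d$ others, about $sd$ features are informative. This paper shows that the minimax excess misclassification rate is nevertheless of order
$$\min\Big\{1,\ \frac{(s+d)\log p+d\sqrt{s\log p}}{n}\Big\}.$$
The upper bound assumes $n\ge d\log^3p$ or $s\ge\log^5p$. Without either condition, a linear programming rule attains the rate up to a factor $\sqrt{\log p}$. The Bayes error can therefore be reached when the discriminant direction has more than $n$ nonzero entries and the precision matrix cannot be estimated in operator norm. Up to logarithms, we also show that a sparse covariance matrix requires $s+d^2$ observations and that unknown blocks require $s+d$. In the latter case, under the bipartite planted clique conjecture, polynomial-time rules still require $s+d\sqrt s$.

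## 1. Introduction

In gene expression and imaging studies, a feature can have the same distribution in two classes and still help to separate them, because it explains part of the noise in another feature. Marginal screening (Fan and Fan, 2008) discards such features. Li et al. (2016) call them marginally uninformative but jointly informative (MUJI). They study a Gaussian model with $s$ marginal signals and a precision matrix of degree $d$. Their covariance-insured screening collects the connected components of the marginal signals and then applies Fisher's rule to the best features. For bounded class separation, their conditions for attaining the Bayes error include $n\gg\sqrt{psd}$. This leaves open how many observations are really needed to exploit MUJI features.

Existing methods offer two answers. Direct methods estimate the discriminant direction as a sparse vector (Cai and Liu, 2011; Mai, Zou and Yuan, 2012), and Cai and Zhang (2019) found the minimax rate under that assumption alone. In the present model they require $n\gg sd\log p$. Plug-in methods (Shao et al., 2011) estimate the covariance or precision matrix in operator norm, which requires $n\gg d^2\log p$ (Cai and Zhou, 2012; Cai, Liu and Zhou, 2016). The phase diagram of Fan, Jin and Yao (2013) concerns polylogarithmic degree and randomly placed signals.

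We show that both answers are suboptimal. Up to logarithms, the necessary and sufficient sample size is $s+d\sqrt s$. For example, when $s=d$, both earlier approaches need $d^2$ observations and the correct number is $d^{3/2}$. Covariance-insured screening draws on three kinds of structure: a sparse precision matrix, small connected components and a sparse covariance matrix. Table 1 shows that they lead to three different limits. All our lower bounds cover arbitrary, possibly nonlinear, classifiers.

**Table 1.** Sample size for attaining the Bayes error, omitting logarithms, under the growth conditions of Section 3.

| Structure | Earlier methods | Minimax | Polynomial time |
|---|---|---|---|
| Sparse precision matrix | $\min(sd,\ s+d^2)$ | $s+d\sqrt s$ | $s+d\sqrt s$ |
| Unknown blocks | $\min(sd,\ s+d^2)$ | $s+d$ | $s+d\sqrt s$ (necessity is conditional) |
| Sparse covariance matrix | $s+d^2$ | $s+d^2$ | $s+d^2$ |

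Section 2 describes the classification rules. Section 3 states their properties and the lower bounds, and Section 4 discusses the remaining questions. The proofs are in the Appendix.

## 2. Residual screening and classification

### 2.1. Notation

A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_0$ for the number of nonzero entries, and $|A|_\infty$ for the largest absolute entry of a matrix. The coordinate vectors are $e_j$, and $1_S$ is the indicator vector of $S$. The standard normal density and distribution function are $\phi$ and $\Phi$. Put
$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad \eta=\sqrt{dL/n},\qquad \psi=\frac{(s+d)L+d\sqrt{sL}}{n}.$$
Let $q=2d+2$, let $\mathcal U$ be the set of unit vectors with at most $q$ nonzero entries, and let $\|x\|_{(q)}=\max_{u\in\mathcal U}u'x$.

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the constants $M$ and $\varepsilon$ of Section 3. Throughout, $p$ is sufficiently large.

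### 2.2. Method

We observe $n$ independent vectors from each of $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$. A new vector comes from either class with probability $1/2$. Write
$$\Omega=\Sigma^{-1},\qquad \delta=\mu_1-\mu_2,\qquad w=\Omega\delta,\qquad \Delta^2=\delta'\Omega\delta .$$
The Bayes rule has direction $w$ and error $R_{\rm OPT}=\Phi(-\Delta/2)$. We denote by $R(f)$ the error of a rule $f$ given the training sample.

The source of the term $d\sqrt{sL}$ is as follows. Suppose that the nonzero entries of $\delta$ equal $s^{-1/2}$. A feature joined to $k$ marginal signals by edges of size $n^{-1/2}$ has weight $k/\sqrt{sn}$ in $w$. It cannot be located while $k$ is below a small multiple of $\sqrt{sL}$. The degree bound permits $sd/k$ such features, and their total squared weight is $dk/n$. A related square-root transition occurs for the sum of a sparse normal mean (Collier, Comminges and Tsybakov, 2017; see Collier and Dalalyan, 2017, for sums of vectors).

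Let $\hat\mu$ and $\bar\delta$ be the average and the difference of the two sample means. An orthogonal transformation within each class gives $2n-2$ independent $N(0,\Sigma)$ vectors. These vectors, $\hat\mu$ and $\bar\delta$ are mutually independent. Let $\hat\Sigma$ be the second moment matrix of the vectors, and let $\hat\Sigma_1,\dots,\hat\Sigma_6$ be those of six disjoint batches of size $\lfloor(n-1)/3\rfloor$.

All our rules start with marginal screening:
$$\hat\delta_j=\bar\delta_j\,\mathbb 1\{|\bar\delta_j|>2\sqrt{8M}\,\lambda\},\qquad v=\hat\delta/\|\hat\delta\|,\qquad S=\operatorname{supp}v .$$
They then estimate $\Omega v$ by some $\hat b$, and assign $x$ to class 1 when $\hat b'(x-\hat\mu)\ge0$. If any step is undefined, they return a constant rule. Below, $C_1,\dots,C_4$ are sufficiently large constants, chosen in that order.

The *linear programming rule* uses
$$\hat a_j\in\arg\min\{\|a\|_1:\ \|\hat\Sigma a-e_j\|_\infty\le C_1\lambda\},\qquad j\in S,$$
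$$\hat b\in\arg\min\Big\{\Big\|b-\sum_{j\in S}v_j\hat a_j\Big\|_1:\ \|\hat\Sigma b-v\|_\infty\le C_1\lambda\Big\}.\tag{2.1}$$
It needs neither $s$ nor $d$.

**Remark.** The first program is that of Cai, Liu and Luo (2011). The second is the program of Cai and Liu (2011), centered at a plug-in estimate that may itself be inconsistent. Such $\ell_1$ corrections are familiar in transfer learning (Bastani, 2021; Li, Cai and Li, 2022).

### 2.3. Residual screening and classification steps

The *residual screening rule* removes the remaining factor $\sqrt L$. It uses $s$ and $d$, and it involves exhaustive search. Let $\mathcal P$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$ and at most $d$ nonzero off-diagonal entries per row.

*Screening step*

1. Choose $W\in\mathcal P$ with $|\hat\Sigma_1W-I|_\infty\le C_1\lambda$.
2. Choose a maximal set $\mathcal N\subset\mathcal U$ whose distinct points satisfy $\|(\hat\Sigma_2W-I)(u-\tilde u)\|_{(q)}>2\sqrt\eta$. For $u\in\mathcal N$, let $x_u$ minimize $\|\hat\Sigma_2x-u\|_{(q)}$ subject to $\|x\|_0\le Mq/\eta$ and $\|x\|\le2M$. Put $y_u=Wu-x_u$.
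3. Choose $\hat\Omega\in\mathcal P$ with $|\hat\Sigma_3\hat\Omega-I|_\infty\le C_1\lambda$ and
$$|y_u'(\hat\Sigma_3\hat\Omega-I)e_j|\le C_2(\eta^{3/2}+\lambda)\qquad\text{for all }u\in\mathcal N\text{ and all }j.$$
4. Form the residuals $F=W(I-\hat\Sigma_4\hat\Omega)$ and $\tilde F=W(I-\hat\Sigma_5\hat\Omega)$. Retain the features
$$\mathcal A=\{i:T_i>C_3\tau\},\qquad T_i=\sum_{j\in S}F_{ij}\tilde F_{ij},\qquad \tau=\frac{\sqrt{L(s+L)}}{n}.$$

*Post-screening classification*

5. Let $\hat b$ minimize $\frac12b'\hat\Sigma_6b-v'b$ over those $b$ for which $b-\hat\Omega v$ has at most $C_4n\psi/L$ nonzero entries outside $\mathcal A$.

Step 4 combines debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2018) with a cross-product statistic in the spirit of Chen and Qin (2010). Entrywise debiasing is in general impossible when $d\gg\sqrt n/L$ (Ren et al., 2015), and this is the range of interest here. Steps 2 and 3 instead make the bias small, relative to $\eta$, on every set of $q$ coordinates.

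**Lemma 1.** *Let $\Omega\in\mathcal P$ and $\eta\le c$. Put $Z=W\Sigma-I$ and $E=\Omega-\hat\Omega$. With probability $1-O(1/p)$, for all $j$,*
$$\|Ee_j\|\lesssim\eta,\qquad \|ZEe_j\|_{(q)}\lesssim\eta^{3/2}+\lambda .$$

## 3. Theoretical properties

Fix $M\ge2$ and $\varepsilon>0$. We assume:

(A1) the eigenvalues of $\Sigma$ lie in $[1/M,M]$;

(A2) $\|\delta\|_0\le s$ and $\Delta_0\le\Delta\le2\Delta_0$, where $\Delta_0\ge1$;

(A3) $s\ge2$, $d\ge1$, $n\le p$ and $sd\le p^{1-\varepsilon}$.

Among the parameters satisfying (A1) and (A2), we consider three classes.

- In $\Theta_{\rm prec}$, each row of $\Omega$ has at most $d$ nonzero off-diagonal entries.
- In $\Theta_{\rm cov}$, the same holds for $\Sigma$.
- In $\Theta_{\rm block}$, an unknown permutation makes $\Sigma$ block diagonal, with blocks of size at most $d+1$.

Thus $\Theta_{\rm block}\subset\Theta_{\rm prec}\cap\Theta_{\rm cov}$. Unlike Li et al. (2016), we take the worst case over the positions of the signals. We also impose no minimum size on the nonzero covariances and no further bound on their row sums. Except in Theorem 2, we take $\Delta_0=1$ and study
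$$\mathcal E(\Theta)=\inf_f\sup_\Theta\{\mathbb E R(f)-R_{\rm OPT}\}.$$

**Theorem 1 (Minimax Misclassification Rate).** *Under (A1)–(A3):*

(T1.1) *$\mathcal E(\Theta_{\rm prec})\gtrsim\min(1,\psi)$.*

(T1.2) *If $n\ge dL^3$ or $s\ge L^5$, the residual screening rule attains this bound, so that*
$$\mathcal E(\Theta_{\rm prec})\asymp\min\Big\{1,\frac{(s+d)\log p+d\sqrt{s\log p}}n\Big\}.$$

(T1.3) *The linear programming rule has expected excess error $O\{(s+d\sqrt s)L/n\}$ uniformly on $\Theta_{\rm prec}$. It is therefore always within a factor $O(\sqrt L)$ of the minimax rate.*

Take $s=p^{1-\beta}$ and $d=p^{1-\gamma}$ with $\beta,\gamma\in(0,1)$ and $\beta+\gamma>1$, as in Li et al. (2016), and let $n=p^\theta$ with $0<\theta\le1$. Then the Bayes error is uniformly attainable if and only if
$$\theta>\max\{1-\beta,\ 1-\gamma+(1-\beta)/2\}.$$

**Remark.** When $\psi\to0$ and $n\ll sd$, a rule that attains the Bayes error must use more features than observations. To see this, let $\Omega$ have unit diagonal and $s$ disjoint stars, each with $d$ edges of size $1/(2\sqrt d)$. Let $\delta$ equal $s^{-1/2}$ at the centers, so that $\Delta=1$. By the Schur complement formula, any $t$ features give squared separation at most $3/4+t/(4sd)$. Keeping only $O(n)$ features therefore leaves a constant excess error, however they are chosen.

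When the Bayes error vanishes, a relative criterion is more informative. Following Shao et al. (2011), we call $f$ asymptotically optimal if $R(f)/R_{\rm OPT}\to1$ in probability.

**Theorem 2 (Asymptotic Optimality).** *Assume (A1)–(A3) and $d\ge s\ge L^5$, and let $\Delta_0$ vary with $p$. There is a rule that is asymptotically optimal uniformly on $\Theta_{\rm prec}$ if and only if $\Delta_0^2\,d\sqrt{sL}/n\to0$.*

For block structure we use the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3) in the following form.

(BPC) Let $N_1,N_2\to\infty$ be polynomially related, and let $k_i=o(\sqrt{N_i})$. Consider testing a uniformly random $N_1\times N_2$ bipartite graph against the same graph with a uniformly placed complete $k_1\times k_2$ subgraph. For every randomized polynomial-time test, the sum of the two error probabilities stays bounded away from zero.

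As is customary in such reductions, algorithms may use real arithmetic and sample from explicit univariate densities. A polynomial-time rule is one that can be both trained and evaluated in polynomial time.

**Theorem 3 (Unknown Blocks).** *Under (A1)–(A3):*

(T3.1) *$\mathcal E(\Theta_{\rm block})\asymp\min\{1,(s+d)L/n\}$.*

(T3.2) *Let $s,d,n$ be integer parts of fixed positive rational powers of $p$, with $s\le n$, $\sqrt s\le d$ and $d^2\sqrt s\le p^{1-\varepsilon}$. Under (BPC), every randomized polynomial-time rule satisfies*
$$\liminf_{p\to\infty}\ \frac{\sup_{\Theta_{\rm block}}\{\mathbb ER(f)-R_{\rm OPT}\}}{\min\{1,\ d\sqrt s/(nL^2)\}}>0 .$$

In this range, and under (BPC), no efficient use of connected components improves on (2.1) by more than logarithms.

**Theorem 4 (Sparse Covariance).** *Assume (A1)–(A3) and $d^3\le p^{1-\varepsilon}$. Then*
$$\min\Big\{1,\frac{(s+d)L+d^2\log d}n\Big\}\lesssim\mathcal E(\Theta_{\rm cov})\lesssim\min\Big\{1,\frac{(s+d^2)L}n\Big\}.$$

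The two bounds agree when $d$ is a power of $p$. The upper bound is attained by the familiar thresholded plug-in rule. The lower bound shows that its $d^2$ cost is unavoidable, even with only two marginal signals.

## 4. Discussion

The number of informative features does not determine the difficulty of classification. Under a sparse precision matrix, $sd$ such features can be exploited with about $s+d\sqrt s$ observations. Block structure lowers this number statistically, but under (BPC) it does not lower it computationally.

Two logarithmic questions remain. When both $n<dL^3$ and $s<L^5$, the bounds in Theorem 1 can differ by a factor of up to $\sqrt L$. We also do not know whether the exact rate in (T1.2) is attainable in polynomial time. Unequal covariance matrices and unbounded condition numbers are not covered by our arguments.

## Appendix: Proofs of the main results

We begin with four lemmas, two for the upper bounds and two for the lower bounds. Say that a set has *complexity $t$* if it lies in a union of at most $e^t$ subspaces, each of dimension at most $t$. For example, the $k$-sparse vectors have complexity $O(kL)$.

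**Lemma 2.** *Let $\hat\Sigma$ be the second moment matrix of at least $n/4$ independent $N(0,\Sigma)$ vectors. Fix a set of complexity $t$, where $L\le t\lesssim n$. With probability at least $1-2/p$, all $x,y$ in the set satisfy*
$$|x'(\hat\Sigma-\Sigma)y|\lesssim\sqrt{t/n}\,\|x\|\|y\|.$$

*Proof.* The second moment matrix of $N$ standard normal vectors in dimension $m$ is within $C\{\sqrt{(m+u)/N}+(m+u)/N\}$ of the identity with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). Apply this on the sum of each pair of subspaces, with $u=3t$, and take a union bound. ∎

In particular, if $t\le cn$, then $x'\hat\Sigma x\ge\|x\|^2/(2M)$ on the set.

The Gaussian tail bound gives $\|\bar\delta-\delta\|_\infty\le\sqrt{8M}\lambda$ with probability at least $1-2/p$. On this event, $S\subset\operatorname{supp}\delta$ and $\|\hat\delta-\delta\|\lesssim\lambda\sqrt s$. In the upper bounds we condition on such a $\bar\delta$. When using a batch, we also condition on the earlier batches. We may assume that the claimed rate is below a small constant, since otherwise the bound is trivial. In particular, each batch has at least $n/4$ vectors.

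**Lemma 3.** *Let $\rho\ge sL/n$ and $\Delta_0^2\rho\le c$. Suppose that $\hat b$ is independent of $\hat\mu$ and that $\|\hat b-\Omega v\|^2\lesssim\rho$ with probability $1-O(1/p)$. Then, with probability $1-O(1/p)$,*
$$R(f)-R_{\rm OPT}\lesssim\Delta_0^2\,\rho\,R_{\rm OPT}.$$
*For $\Delta_0=1$, the expected excess error is $O(\rho)$.*

*Proof.* Since $\|\delta\|\gtrsim1$, we have $\|v-\delta/\|\delta\|\|^2\lesssim\rho$. Hence the cosine $\kappa$ between $\Sigma^{1/2}\hat b$ and $\Sigma^{1/2}w$ satisfies $1-\kappa\lesssim\rho$. The variable
$$\zeta=\hat b'\{\hat\mu-(\mu_1+\mu_2)/2\}/(\hat b'\Sigma\hat b)^{1/2}$$
is $N(0,1/(2n))$, so $\zeta^2\le L/n\le\rho$ with probability at least $1-2/p$. Now
$$R(f)=\tfrac12\Phi(-\kappa\Delta/2+\zeta)+\tfrac12\Phi(-\kappa\Delta/2-\zeta).$$
Both arguments lie within $O(1/\Delta)$ of $-\Delta/2$. On that interval, $\phi\lesssim\phi(\Delta/2)$ and $|\phi'|\lesssim\Delta\phi(\Delta/2)$. The terms linear in $\zeta$ cancel, so Taylor's formula bounds the excess by $C\Delta\phi(\Delta/2)(1-\kappa+\zeta^2)$. Finally, $\phi(\Delta/2)\lesssim\Delta R_{\rm OPT}$, and $1/p\le\rho$ by (A3). ∎

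For the lower bounds, number the coordinates from $0$ and take $\mu_1=-\mu_2=\delta/2$. Let $P=N(0,\Sigma)$. We use the following setting.

- Under $P$, $X_0$ is standard normal and independent of the other coordinates, and $\delta_0=\Delta_0$.
- The *bins* $B_1,\dots,B_m$ are disjoint sets of coordinates that exclude $0$.
- Each $P_r$ is a centered Gaussian law with covariance eigenvalues in $[1/2,2]$. Under $P_r$, the vector $(X_0,X_{B_r})$ is standard normal and independent of the rest.

For vectors $z_r$, put $g_r=(z_r'X_{B_r})\,dP_r/dP$. The next lemma extracts an estimate of $w$ from an arbitrary classifier.

**Lemma 4.** *Suppose that, for all $z_1,\dots,z_m$,*
$$\mathbb E_P\Big(\sum_rg_r\Big)^2\lesssim\sum_r\|z_r\|^2.\tag{A.1}$$
*For $f:\mathbb R^p\to\{\pm1\}$, with $+1$ denoting class 1, put $V_r=\mathbb E_{P_r}[f(X)X_{B_r}]$. Then there are $\kappa_r\in[c,1]$ such that*
$$R(f)-R_{\rm OPT}\gtrsim\Delta_0^2R_{\rm OPT}\sum_r\|V_r-\kappa_rw_{B_r}/\Delta_0\|^2 .$$

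*Proof.* Write $w'X=\Delta_0(X_0+U)$, where $U$ does not involve $X_0$. Let $f^*$ be the sign of $w'X$. The two class densities relative to $P$ are $\exp(\pm w'X/2-\Delta^2/8)$. Therefore
$$R(f)-R_{\rm OPT}=e^{-\Delta^2/8}\,\mathbb E_P\big[|\sinh(w'X/2)|\,\mathbb 1\{f\ne f^*\}\big]\ge\tfrac12\Delta_0^2R_{\rm OPT}\,\mathbb E_P\big[|X_0+U|\,\mathbb 1\{f\ne f^*\}\big].$$
Let $\bar f$ and $\bar f^*=2\Phi(U)-1$ be the averages of $f$ and $f^*$ over $X_0$. Given the other coordinates, the event $\{f\neq f^*\}$ has some probability $\pi\ge|\bar f-\bar f^*|/2$. The event $\{|X_0+U|\le\pi/2\}$ has probability at most $\pi/2$. Hence the last expectation is at least $\mathbb E_P(\bar f-\bar f^*)^2/16$.

Gaussian integration by parts gives $\mathbb E_{P_r}[\bar f^*X_{B_r}]=\kappa_rw_{B_r}/\Delta_0$ with $\kappa_r=2\mathbb E_{P_r}\phi(U)$. We have $\kappa_r\in[c,1]$ because $U$ has bounded variance. Taking $z_r=V_r-\kappa_rw_{B_r}/\Delta_0$, we obtain
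$$\sum_r\|z_r\|^2=\mathbb E_P\Big[(\bar f-\bar f^*)\sum_rg_r\Big].$$
The Cauchy–Schwarz inequality and (A.1) finish the proof. ∎

We verify (A.1) through two facts.

(F1) *If the precision matrices of $P$ and $P_r$ differ by a matrix of rank at most two and sufficiently small norm, then $\mathbb E_Pg_r^2\lesssim\|z_r\|^2$.* Indeed, $\mathbb E_Pg_r^2\le\sqrt3\,\|z_r\|^2\{\mathbb E_{P_r}(dP_r/dP)^2\}^{1/2}$. After simultaneous diagonalization, the last expectation equals $\prod_{i=1}^2(1+h_i)^{-1}(1-2h_i)^{-1/2}$ for two small numbers $h_1,h_2$.

(F2) *Let $S$ be disjoint from the bins. If the bins are independent given $X_S$ under $P$, and $dP_r/dP$ depends only on $(X_S,X_{B_r})$, then the $g_r$ are orthogonal.* Indeed, given $X_S$ they are independent with mean zero.

**Lemma 5.** *In each case below, for every rule there is a parameter in the stated class at which, with probability at least $1/2$,*
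$$R(f)-R_{\rm OPT}\gtrsim\Delta_0^2R_{\rm OPT}\min(1,\rho).$$

(a) *$\Theta_{\rm block}$ and $\rho=sL/n$, when $\Delta_0=1$.*

(b) *$\Theta_{\rm block}$ and $\rho=dL/n$.*

(c) *$\Theta_{\rm prec}$ and $\rho=d\sqrt{sL}/n$, when $s\ge L$ and $d\ge\sqrt{sL}$.*

(d) *$\Theta_{\rm cov}$ and $\rho=d^2\log d/n$, when $d$ exceeds a large constant and $d^3\le p^{1-\varepsilon}$.*

*Proof.* We build a random parameter from $m\le p^{1-\varepsilon}$ independent pieces. Each bin has size $\lfloor p/(2m)\rfloor\ge p^\varepsilon/4$, and piece $r$ includes a uniform location $\ell_r\in B_r$. The law $P_r$ is obtained by deleting piece $r$. Let $c_0$ be a sufficiently small constant.

*Construction.* In case (a), take $\Sigma=I$, $m=s-1$ and $\delta=e_0+\alpha\sum_re_{\ell_r}$, with $\alpha^2=c_0\min(L/n,1/s)$.

In the other cases, fix a set $S$ of $kg$ further coordinates, split into $k$ groups of size $g$. Piece $r$ also includes a set $J_r$, made of one independent uniform element from each group. Put
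$$a_r=\alpha1_{J_r},\qquad N=N_0+\sum_r(e_{\ell_r}a_r'+a_re_{\ell_r}'),\qquad \alpha^2=c_0\min\{\vartheta/n,\ 1/(dk)\},$$
with the following choices.

| Case | $k$ | $g$ | $m$ | $\vartheta$ |
|---|---|---|---|---|
| (b) | $1$ | $1$ | $d$ | $L$ |
| (c) | $\lfloor\sqrt{sL}/2\rfloor$ | $\lfloor\sqrt{s/L}\rfloor$ | $\lfloor dg/8\rfloor$ | $1$ |
| (d) | $\lfloor d/2\rfloor$ | $k^2$ | $\lfloor dg/8\rfloor$ | $\log k$ |

In (b) and (c), take $N_0=0$, $\Omega=I-N$ and $\delta=\Delta_0(e_0+1_S/\sqrt{kg})$.

In (d), let $S$ be the leaves of a complete $k$-ary tree of depth three, placed outside the bins and coordinate $0$. Let $N_0$ be its adjacency matrix divided by $8\sqrt k$. Take $\Sigma=I-N$ and $\delta=\Delta_0(e_0+e_{\rm root})$.

*Membership in the class.* In (c) and (d), let $\mathcal G$ be the event that each element of $S$ lies in at most $d-2$ of the sets $J_r$. Define $\mathcal G_r\supset\mathcal G$ in the same way, ignoring piece $r$. Each count is binomial with mean at most $d/8$, and $|S|\le d^3$. Hence $\mathbb P(\mathcal G^c)\le d^32^{1-d}\le1/4$. In (a) and (b), let $\mathcal G$ and $\mathcal G_r$ be the sure event. Outside $\bigcup_r\mathcal G_r$, generate the data arbitrarily.

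Consider (b)–(d) on $\mathcal G_r$. Whatever piece $r$ is, $N$ has degree at most $d$. Define a positive vector $h$ that equals $\sqrt{k/d}$ on the bins, $k^{i/2}$ on tree nodes at height $i$ above the leaves, and $1$ elsewhere. Since $\alpha\sqrt{dk}\le\sqrt{c_0}$, we have $Nh\le h/2$ entrywise. Thus $\|N\|\le1/2$, and $G=(I-N)^{-1}=\sum_{i\ge0}N^i$ satisfies $Gh\le2h$. In particular,
$$G\ge0\ \text{ entrywise},\qquad (G1_S)_j\le2\quad(j\in S).\tag{A.2}$$
Deleting pieces can only decrease the entries of $G$. In all four cases, $\|\delta\|_0\le s$ and $\Delta_0^2\le\Delta^2\le3\Delta_0^2$. So on $\mathcal G$ the parameter belongs to the stated class.

*Separation.* The vector $w_{B_r}$ is supported on $\ell_r$. The ratio $|w_{\ell_r}|/\Delta_0$ equals $\alpha$ in (a) and $\alpha\sqrt{k/g}$ in (b) and (c). In (d), the $k$ paths of length four from the root show that it is at least $\alpha\sqrt{k/g}/512$. In every case,
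$$m\min_rw_{\ell_r}^2/\Delta_0^2\gtrsim\min(1,\rho).\tag{A.3}$$

*Condition (A.1).* This is immediate in (a), and follows from (F1) and (F2) in (b) and (c). In (d), (F1) bounds the diagonal terms. For $r\ne t$, only the coordinates $\ell_r$ and $\ell_t$ contribute to $\mathbb E_Pg_rg_t$. Their coefficient is
$$\Gamma_{rt}=\mathbb E_P\Big[X_{\ell_r}X_{\ell_t}\frac{dP_r}{dP}\frac{dP_t}{dP}\Big].$$
The vector $Y$ of all other coordinates has the same law under $P$, $P_r$ and $P_t$. Let $G_0$ be its precision matrix, put $\xi=-(a_r'G_0Y,\ a_t'G_0Y)$, and let $Q$ be the covariance matrix of $\xi$. Its entries are at most $2c_0$. Given $Y$, the pair $(X_{\ell_r},X_{\ell_t})$ has the respective laws
$$N(\xi,I-Q),\qquad N\big((0,\xi_2),\operatorname{diag}(1,1-Q_{22})\big),\qquad N\big((\xi_1,0),\operatorname{diag}(1-Q_{11},1)\big).$$
Integrating over the pair gives a quadratic polynomial in $\xi$ times the exponential of a quadratic form, with coefficients smooth in $Q$. Integrating over $\xi\sim N(0,Q)$ then shows that $\Gamma_{rt}$ is a universal function of $Q$, smooth near zero.

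When $Q_{12}=0$, the product of the last two conditional densities divided by the first is the standard normal density, so $\Gamma_{rt}=0$. Therefore $|\Gamma_{rt}|\lesssim Q_{12}\le a_r'Ga_t$. By (A.2), $\sum_ta_r'Ga_t\le2\alpha^2dk\le1$. The cross terms thus have bounded row sums, which proves (A.1).

*Information bound.* Fix all pieces except $r$, within $\mathcal G_r$. Let $K_\ell$ be the Kullback–Leibler divergence of the law of the training sample given $\ell_r=\ell$, with $J_r$ averaged out, from its law with piece $r$ deleted. In (a), $K_\ell=n\alpha^2/4\le c_0L$.

In the other cases, let $a=\alpha1_J$ and $\tilde a=\alpha1_{\tilde J}$ be independent copies of $a_r$, with corresponding centered laws $P_a$ and $P_{\tilde a}$. Let $G_r$ be $G$ with piece $r$ deleted. Now let $Q$ be the Gram matrix of $a,\tilde a$ with respect to $G_r$, whose entries lie in $[0,2\alpha^2k]$. Gaussian integration gives
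$$\Big(\int\frac{dP_a\,dP_{\tilde a}}{dP_r}\Big)^2=
\begin{cases}\dfrac{(1-Q_{11})(1-Q_{22})}{1-Q_{11}-Q_{22}-2Q_{12}}&\text{in (b) and (c)},\\[2ex](1-Q_{12})^{-2}&\text{in (d)}.\end{cases}$$
Both expressions are at most $\exp(4Q_{12}+2Q_{11}Q_{22})$. There are $2n$ observations, and the divergence is at most $\log(1+\chi^2)$. Hence
$$K_\ell\le\log\mathbb E\,e^{4nQ_{12}}+8n\alpha^4k^2 .$$
Put $t=8n\alpha^2\le 8c_0\vartheta$ and $y=(G_r1_J)_S/2$. By (A.2), $0\le y_j\le1$ and $\sum_jy_j\le k$. Also $4nQ_{12}=t\sum_{j\in\tilde J}y_j$. Independence across groups and the inequality $e^{ty_j}-1\le y_j(e^t-1)$ give
$$K_\ell\le\min\{tk,\ (k/g)(e^t-1)\}+t,$$
where we used $\alpha^2k^2\le1$. In (b), $k=1$. In (c), $k/g\le L$ and $t\le8c_0$. In (d), $k/g=1/k$ and $e^t\le k$. So in every case $K_\ell\le1+24c_0L$.

*Conclusion.* Let $\hat\ell_r$ index the largest absolute entry of $V_r$. It depends only on the trained rule and on the pieces other than $r$. Fano's inequality gives
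$$\mathbb P(\hat\ell_r=\ell_r,\ \mathcal G_r)\le\frac{1+24c_0L+\log2}{\log|B_r|}\le\frac18 .$$
By Markov's inequality, with probability at least $3/4-1/4$, the event $\mathcal G$ holds and at least $m/2$ locations are wrong. Each wrong location contributes at least $\kappa_r^2w_{\ell_r}^2/(2\Delta_0^2)$ to the sum in Lemma 4. Now use (A.3), and fix a parameter in $\mathcal G$ for which the conditional probability is at least $1/2$. ∎

**Proof of Lemma 1.** Apply Lemma 2 to the vectors $e_j$ and $\Omega e_j$. This shows that $\Omega$ is feasible in step 1. The vector $h=(W-\Omega)e_j$ is $q$-sparse, so
$$\|h\|^2\lesssim h'\hat\Sigma_1h\le2C_1\lambda\sqrt q\,\|h\|.$$
Thus $\|h\|\lesssim\eta$, and every row of $Z=(W-\Omega)\Sigma$ has norm $O(\eta)$.

*The net is small.* Lemma 2 applied to $\mathcal U\cup W\mathcal U$ gives
$$\|(\hat\Sigma_2W-I)u-Z'u\|_{(q)}\le C\eta\le\sqrt\eta/2\qquad(u\in\mathcal U).$$
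Hence the points $Z'u$, $u\in\mathcal N$, are $\sqrt\eta$-separated in Euclidean norm. By maximality, every $u\in\mathcal U$ has some $\tilde u\in\mathcal N$ with
$$\|Z'(u-\tilde u)\|_{(q)}\le3\sqrt\eta.\tag{A.4}$$
Sudakov's inequality states that a $t$-separated set $T$ satisfies $t\sqrt{\log|T|}\lesssim\mathbb E\max_{x\in T}x'\xi$, where $\xi$ is standard normal (Vershynin, 2018, Theorem 7.4.1). Here
$$\mathbb E\max_{u\in\mathcal U}u'Z\xi\le\sqrt q\,\mathbb E\|Z\xi\|_\infty\lesssim\eta\sqrt{dL}.$$
Therefore $\log|\mathcal N|\lesssim\eta dL=n\eta^3$.

*The vectors $x_u$ are approximate inverses.* Let $x$ minimize $\frac12x'\Sigma x-u'x+(\eta/q)\|x\|_0$. Comparison with zero gives $\|x\|\le2M$ and $\|x\|_0\le Mq/\eta$. Let $z$ be the restriction of $\Sigma x-u$ to any $q$ coordinates. Replacing $x$ by $x-z/M$ lowers the quadratic part by at least $\|z\|^2/(2M)$, and raises the penalty by at most $\eta$. So $\|\Sigma x-u\|_{(q)}^2\le2M\eta$.

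The $(Mq/\eta)$-sparse vectors have complexity $O(n\eta)$. By Lemma 2, replacing $\hat\Sigma_2$ by $\Sigma$ changes the objective defining $x_u$ by $O(\sqrt\eta)$, uniformly over its feasible set. Consequently,
$$\|\Sigma y_u-Z'u\|_{(q)}=\|u-\Sigma x_u\|_{(q)}\lesssim\sqrt\eta,\qquad\|y_u\|\le3M.\tag{A.5}$$

*The bias bound.* The vectors $y_u$ and $\Omega e_j$ together have complexity $O(n\eta^3+L)$. Hence $\Omega$ satisfies the second constraint in step 3, and it satisfies the first as in step 1. The argument used for $W$ gives $\|Ee_j\|\lesssim\eta$. Subtracting the constraints for $\Omega$ and $\hat\Omega$ gives $|y_u'\hat\Sigma_3Ee_j|\lesssim\eta^{3/2}+\lambda$. The set $\mathcal U\cup\{y_u\}$ has complexity $O(dL)$, so replacing $\hat\Sigma_3$ by $\Sigma$ here costs $O(\eta^2)$.

For $u\in\mathcal U$, with $\tilde u$ as in (A.4),
$$u'ZEe_j=\{Z'(u-\tilde u)\}'Ee_j+(Z'\tilde u-\Sigma y_{\tilde u})'Ee_j+y_{\tilde u}'\Sigma Ee_j .$$
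Since $Ee_j$ is $q$-sparse, (A.4) and (A.5) bound the first two terms by $O(\eta^{3/2})$. The third is $O(\eta^{3/2}+\lambda)$. ∎

**Proof of Theorem 1.** Part (T1.1) follows from Lemma 5(a)–(c). If a condition of (c) fails, then $d\sqrt{sL}\le(s+d)L$, and (a) and (b) suffice.

For (T1.2), we may assume $\psi\le c$. Either hypothesis then gives $n\ge dL^3$, that is, $\eta\le1/L$. We work on the event of Lemma 1.

*The screened set.* Both $F$ and $\tilde F$ have conditional mean $H=W\Sigma E=E+ZE$. Let $F_i,\tilde F_i,H_i$ be the $i$th rows restricted to $S$. Since $\|W\|,\|\hat\Omega\|\le M$, Lemma 2 gives, for all $i$,
$$\|F_i-H_i\|\lesssim\sqrt{(s+L)/n},\qquad|H_i'(F_i-H_i)|\lesssim\lambda\|H_i\|,\qquad|F_i'(\tilde F_i-H_i)|\lesssim\lambda\|F_i\|.$$
The first bound uses $p$ lines and one subspace of dimension at most $s$. The other two use $2p$ lines each, and the last is conditional on batch 4. It follows that
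$$\big|T_i-\|H_i\|^2\big|\le\tfrac12\|H_i\|^2+C\tau .$$
With $C_3=3C$, we have $\|H_i\|^2\gtrsim\tau$ on $\mathcal A$ and $\|H_i\|^2\lesssim\tau$ off $\mathcal A$. Also $\sum_i\|H_i\|^2\le M^4\sum_{j\in S}\|Ee_j\|^2\lesssim s\eta^2$. Hence
$$|\mathcal A|\lesssim s\eta^2/\tau\le d\sqrt{sL}\le n\psi .$$

*The discarded features.* Write $Ev=x-y$, where
$$x_i=\sum_{j\in S:\,E_{ij}\ne0}H_{ij}v_j,\qquad y_i=\sum_{j\in S:\,E_{ij}\ne0}(ZE)_{ij}v_j .$$
Each column of $E$ has at most $q$ nonzero entries. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i\notin\mathcal A}x_i^2\lesssim\tau\sum_i\sum_{j:\,E_{ij}\ne0}v_j^2\le q\tau\lesssim\psi .$$
By Lemma 1, $\|y\|_1\lesssim\sqrt{sd}\,(\eta^{3/2}+\lambda)$. Since $\eta\le1/L$,
$$\lambda\|y\|_1\lesssim\sqrt\eta\,\frac{d\sqrt s\,L}n+\frac{\sqrt{sd}\,L}n\lesssim\psi .$$
So the set $\mathcal B=\{i:|y_i|>\lambda\}$ has at most $C_4n\psi/L$ elements, and $\sum_{i\notin\mathcal B}y_i^2\lesssim\psi$. Let $b^\circ$ be $\hat\Omega v$ plus the restriction of $Ev$ to $\mathcal A\cup\mathcal B$. Then $b^\circ$ is feasible in step 5, does not depend on batch 6, and satisfies $\|b^\circ-\Omega v\|^2\lesssim\psi$.

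*The final fit.* The possible values of $h=\hat b-b^\circ$, together with $b^\circ$, have complexity $O(n\psi)$. The set $\mathcal A$ is fixed before batch 6 is used, so it contributes no factor $L$. Optimality of $\hat b$ and Lemma 2 yield
$$\|h\|^2\lesssim\tfrac12h'\hat\Sigma_6h\le h'\Sigma(\Omega v-b^\circ)-h'(\hat\Sigma_6-\Sigma)b^\circ\lesssim\sqrt\psi\,\|h\|.$$
Thus $\|\hat b-\Omega v\|^2\lesssim\psi$, and Lemma 3 proves (T1.2).

For (T1.3), Theorem 1 of Raskutti, Wainwright and Yu (2010) gives, with probability at least $1-Ce^{-cn}$,
$$\|\hat\Sigma^{1/2}h\|\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{ML/(2n-2)}\,\|h\|_1\qquad\text{for all }h.$$
Hence every $h$ with $\|\hat\Sigma h\|_\infty\le2C_1\lambda$ satisfies
$$\|h\|^2\lesssim\lambda\|h\|_1+\lambda^2\|h\|_1^2.\tag{A.6}$$
By Lemma 2, $\Omega e_j$ and $\Omega v$ are feasible in their respective programs. For $h=\hat a_j-\Omega e_j$, minimality gives $\|h\|_1\le2\sqrt{d+1}\,\|h\|$. Since $d\lambda^2$ is small, (A.6) then gives $\|h\|_1\lesssim d\lambda$. For $h=\hat b-\Omega v$, minimality in (2.1) gives
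$$\|h\|_1\le2\sum_{j\in S}|v_j|\,\|\hat a_j-\Omega e_j\|_1\lesssim d\sqrt s\,\lambda .$$
By (A.6), $\|h\|^2\lesssim d\sqrt s\,L/n$. Apply Lemma 3. ∎

**Proof of Theorem 2.** Here $\psi\asymp d\sqrt{sL}/n$. The bound $\|\hat b-\Omega v\|^2\lesssim\psi$ proved above does not involve $\Delta_0$, so Lemma 3 gives sufficiency. Conversely, Lemma 5(c) shows that uniform asymptotic optimality forces $\Delta_0^2\min(1,\psi)\to0$. Since $\Delta_0\ge1$, this implies $\Delta_0^2\psi\to0$. ∎

**Proof of Theorem 3.** The lower bound in (T3.1) is Lemma 5(a) and (b).

For the upper bound, choose a covariance matrix $\tilde\Sigma$ of the block class such that every principal submatrix of $\tilde\Sigma-\hat\Sigma$ of size at most $d+1$ has norm at most $C\eta$. By Lemma 2, $\Sigma$ is a possible choice. Put $D=\tilde\Sigma-\Sigma$. Let $D_1$, $D_2$ and $D_3$ be its block diagonal parts for the true partition, the fitted partition and their common refinement. Each has norm at most $2C\eta$, and $D=D_1+D_2-D_3$. Thus $\|D\|\lesssim\eta$, and Lemma 3 applies to $\hat b=\tilde\Sigma^{-1}v$.

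For (T3.2), we convert edges to Gaussian variables as in Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). We then hide the given instance among simulated ones, an idea also used for planted colorings by Kothari et al. (2023).

*A hard family.* Fix a set $S$ of size $s-1$ and put
$$k=\lfloor\sqrt s/L\rfloor,\quad d_1=\lfloor d/2\rfloor,\quad m=\lfloor s/(4k)\rfloor,\quad \nu=\frac1{8\sqrt L},\quad\alpha^2=c_0\min\Big\{\frac{\nu^2}n,\frac1{dk}\Big\}.$$
Use $m$ bins of size $\lfloor p/(2m)\rfloor$, with union $B$. Choose uniformly disjoint $k$-sets $J_1,\dots,J_m\subset S$, and independent uniform $d_1$-sets $I_r\subset B_r$. Put $A=\alpha\sum_r1_{I_r}1_{J_r}'$.

Under $P$, let $X_B-AX_S$ and the coordinates outside $B$ be independent standard normal. Let $\delta=e_0+1_S/\sqrt{s-1}$. Since $\|A\|\le\sqrt{c_0}$ and $k+d_1\le d$, this parameter lies in $\Theta_{\rm block}$. We have $w_{B_r}=-\omega1_{I_r}$ with $\omega=\alpha k/\sqrt{s-1}$, and
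$$md_1\omega^2\asymp\rho:=\min\{1,\ d\sqrt s/(nL^2)\}.$$
Define $P_r$ by deleting term $r$ from $A$. Facts (F1) and (F2) give (A.1).

Suppose that, along a subsequence, a polynomial-time rule has worst-case expected excess error $o(\rho)$. Regard its random seed as part of the training data. For an independent uniform index $r$, Lemma 4 gives
$$\mathbb E\|V_r+\kappa_r\omega1_{I_r}\|^2=o(d_1\omega^2).$$
Given the other blocks, we can sample from $P_r$. An average over $\lceil p^2/\omega^2\rceil$ draws therefore estimates $V_r$ in polynomial time, with mean squared error at most $\omega^2/p$. Let $\hat I$ index the $d_1$ smallest entries of this estimate. Pair each missed element of $I_r$ with a falsely selected element. Each pair contributes at least $\kappa_r^2\omega^2/2$ to the squared distance from $-\kappa_r\omega1_{I_r}$. Hence
$$\mathbb P(|\hat I\cap I_r|\ge0.9d_1)\to1.\tag{A.7}$$

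*The reduction.* Take an instance of (BPC) with $s-1-(m-1)k\ge s/2$ left vertices, $|B_1|$ right vertices, and planted sizes $k$ and $d_1$. Our assumptions give $k=o(\sqrt s)$ and $d_1=o(|B_1|^{1/2})$.

Let $\phi_0$ and $\phi_1$ be the densities of $N(0,1)$ and $N(\nu,1)$ conditioned on $[-4\sqrt L,4\sqrt L]$. Then $\phi_1\le2\phi_0$. Replace each edge by a draw from $\phi_1$, and each non-edge by a draw from $2\phi_0-\phi_1$. Up to total variation $o(1)$, the resulting entries are independent, $N(\nu,1)$ on the planted subgraph and $N(0,1)$ elsewhere.

Choose $r$ uniformly. Identify the right vertices with $B_r$, and map the left vertices into $S$ by a uniform injection. Partition the rest of $S$ uniformly into the sets $J_t$, $t\ne r$, and draw the corresponding sets $I_t$. Complete the array to a $B\times S$ matrix $Y$, using independent unit-variance normal entries with mean $\nu$ on these known blocks and mean zero elsewhere.

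Under the planted hypothesis, the blocks have the distribution specified above, independently of $r$. Up to total variation $o(1)$, $Y$ equals $(\nu/\alpha)A$ plus independent standard normal noise.

Draw a standard normal $2n\times(s-1)$ matrix $\mathbf X$ for the features in $S$. Since $s\le n$, we have $(\alpha/\nu)\|\mathbf X\|\le1$ with probability tending to one. For $\ell\in B$, let $Y_\ell$ and $A_\ell$ denote the $\ell$th rows, written as columns. Generate feature $\ell$ as
$$(\alpha/\nu)\mathbf XY_\ell+N\big(0,\ I-(\alpha/\nu)^2\mathbf X\mathbf X'\big).$$
Given $\mathbf X$ and $A$, these columns are independent $N(\mathbf XA_\ell,I)$. Fill the remaining features with standard normal noise, and add the class means $\pm\delta/2$. The result is a training sample from the hard family, up to total variation $o(1)$.

Compute $\hat I$, and reject if at least $k$ left vertices each have at least $0.9d_1$ neighbors in $\hat I$. By (A.7), the power tends to one. Under the null hypothesis, Hoeffding's inequality and a union bound over all $k\times d_1$ subgraphs bound the rejection probability by $p^{k+d_1}e^{-0.32kd_1}\to0$. This contradicts (BPC). ∎

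**Proof of Theorem 4.** The lower bound follows from Lemma 5(a), (b) and (d). For bounded $d$, the term $d^2\log d$ is already covered by (b).

For the upper bound, Lemma 2 gives $|\hat\Sigma-\Sigma|_\infty\le C\lambda$. As in Bickel and Levina (2008), let $\tilde\Sigma$ be $\hat\Sigma$ thresholded at $2C\lambda$. Each row of $\tilde\Sigma-\Sigma$ then has at most $d+1$ nonzero entries, all of size $O(\lambda)$. Hence $\|\tilde\Sigma-\Sigma\|\lesssim d\lambda$, and Lemma 3 applies to $\hat b=\tilde\Sigma^{-1}v$. ∎

## References

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.

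Cai, T. T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

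Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36.

Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* 41.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? *Conference on Learning Theory.*

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Li, Y., Hong, H., Kang, J., He, K., Zhu, J. and Li, Y. (2016). Classification with ultrahigh-dimensional features. arXiv:1611.01541.

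Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* 39.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
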